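# From Shared Samples to Thin Tubes: Sharp Consistency Rates for Transportation-Constrained Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportation-constrained risk minimization trains a recommender on reweighted feedback that stays close, in Wasserstein distance, to the domain the recommender creates. Xu, Ye and Ruan (2022) introduced this objective with a consistency bound of order $n^{-1/(d+2)}$ for $d$ features and a binary label. Their analysis does not use the fact that both domains are reweightings of one sample. We show that this fact changes the exponent. For individual weights, a $\beta$-Hölder loss and a bounded feature density, the error is of order $n^{-1/d_*}$, where
$$d_*=\max\Big\{2,\ \frac d2,\ \frac{d-1}{2}+\frac{d+1}{2\beta}\Big\}.$$
Logarithmic factors appear only at ties or when $d_*=2$. The bound holds for all radii at once and requires no continuity of the recommendation rule. We also determine the exponent for arbitrary feature distributions and prove that no estimator improves either exponent. Finally, for regular weighting functions and a bounded density in dimension $d\ge5$, we obtain $n^{-2/d}$ with a merely Lipschitz loss.

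## 1 Introduction

A recommender decides which user-item pairs are exposed, so it chooses the distribution on which it is judged. Xu, Ye and Ruan (2022) account for this by minimizing a weighted risk, subject to a Wasserstein constraint between the weighted feedback and the deployment domain. Only a sample of feedback is available, so the method depends on how well the empirical constrained risk approximates the population one.

Their main guarantee, Theorem 1, bounds this gap with a leading term $n^{-1/(d_Z+1)}$, where $d_Z=d+1$ counts the features and the label. The proof uses a general bound for empirical Wasserstein distances. That route cannot go substantially beyond $n^{-1/d}$, the worst-case rate for estimating the distance from two independent samples.

Our starting point is that the two empirical domains have the same atoms. Mass that stays in place costs nothing, in the sample as well as in the population. Mass moves only when the decrease in loss pays for the distance travelled. For a smooth loss, we prove that the short profitable moves of an optimal plan lie in few thin tubes. Counting these tubes gives the exact exponent. We establish:

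- a consistency bound for individual weights, uniform in the radius, whose exponent increases from $1/d$ to $2/d$ with the smoothness of the loss (for bounded densities and $d\ge5$);
- matching exponents in the lower bounds, both for the empirical objective and for arbitrary estimators;
- faster rates for classes of weighting functions, including under deterministic top-$k$ recommendation.

## 2 Related Work

The closest work is Xu, Ye and Ruan (2022). Their dimension-free learning bounds, like those of Lee and Raginsky (2018), use duality over an entire Wasserstein ball. Such a ball contains measures that charge unobserved points and so are not reweightings of the sample. Reygner and Touboul (2022) study Wasserstein reweighting of one sample toward a second, independent sample.

The rate $n^{-1/d}$ for empirical measures goes back to Dudley (1969); see also Fournier and Guillin (2015). It is optimal for estimating the distance up to logarithms (Liang, 2019; Niles-Weed and Rigollet, 2022), even when the distance is bounded away from zero (Kato and Wang, 2026). Chizat et al. (2020) and Manole and Niles-Weed (2024) obtain $n^{-2/d}$ for smooth costs, and the latter cover the Euclidean cost between disjoint convex supports. Our supports overlap, and our cost is singular on the diagonal however smooth the loss is. These results therefore give only $n^{-1/d}$ here.

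We borrow the semiconcavity argument from the last two papers and the transfer of entropy through $c$-transforms from Hundrieser, Staudt and Munk (2024). Splitting an optimal plan into pieces follows Staudt and Hundrieser (2025). Our comparison of nearby transport rays is a variant of an estimate of Caffarelli, Feldman and McCann (2002). Controlling level sets through Taylor polynomials is an idea of Yomdin (see Yomdin and Comte, 2004). The link between matchings and $L_1$ distance to Lipschitz functions appears in Berman, Raskhodnikova and Yaroslavtsev (2014). The minimax bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999). The main new ingredient is the tube count in Lemma B.4.

## 3 Preliminaries

Let $d\ge2$ and $\mathcal Z=[0,1]^d\times\{0,1\}$, with Euclidean distance $|\cdot|$. A point $z=(x,y)$ consists of user-item features and a response. The two copies of the cube are called *sheets*. We write $Q(\phi)=\int\phi\,dQ$, $\|g\|_L$ for the Lipschitz constant, and $d_W$ for the 1-Wasserstein distance between measures of equal mass. The sup-norm covering number, with centers in the class, is $\mathcal N_\infty$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$.

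Fix a recommender $f$ with loss $\ell=\ell_f$ and measurable exposure rule $\mathrm{reco}:\mathcal Z\to[0,1]$. Put $r=\mathrm{reco}/P(\mathrm{reco})$. Weights are bounded by $M$, and we assume throughout that $r\le M/2$.

For a probability measure $Q$, let $Q_w=wQ/Q(w)$, with $Q_w=Q$ if $Q(w)=0$. The deployment domain is $Q_f=Q_r$. For *individual weights*, normalized to have mean one, the constrained risk is
$$V(Q,\rho)=\inf\{Q(w\ell):\ 0\le w\le M,\ Q(w)=1,\ d_W(Q_w,Q_f)\le\rho\}.$$
For a class $\mathcal H$ of *weighting functions*, it is
$$V_{\mathcal H}(Q,\rho)=\inf\{Q_w(\ell):\ w\in\mathcal H,\ d_W(Q_w,Q_f)\le\rho\}.$$

We use two conditions, indexed by $\beta\ge1$ and $\alpha\in[0,1]$.

**(S$_\beta$)** The loss is $L$-Lipschitz on $\mathcal Z$. If $\beta>1$, put $k=\lceil\beta\rceil-1$. Then each $\ell(\cdot,y)$ extends to $\mathbb R^d$ with derivatives of orders $1,\dots,k$ bounded by $L$ in operator norm, and the $k$-th derivative is $(\beta-k)$-Hölder with constant $L$.

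**(M$_\alpha$)** $P(x\in A)\le\Lambda\,\mathrm{vol}(A)^\alpha$ for all Borel $A$, where $\Lambda\ge1$.

Condition (S$_1$) is the loss assumption of Xu, Ye and Ruan. Condition (M$_0$) holds for every $P$, and (M$_1$) means a bounded feature density. Constants $C,c>0$ depend only on $d,\beta,\alpha,\Lambda$. Define
$$d_1=\frac{d-1}{2}+\frac{d+1}{2\beta},\qquad d_2=\frac{d-1+\alpha}{1+\alpha},\qquad d_*=\max\{2,d_1,d_2\}.$$
Note that $d_2\ge d/2$. We also write
$$\omega_s(N)=\min\Big\{1,\ N^{-1/\max\{2,s\}}\big(\log(e+N)\big)^{\mathbf 1\{s=2\}}\Big\}.$$

**Limits of Sample Consistency.** We first describe what no guarantee can exceed.

**Proposition 1.** *Let $\mathrm{reco}\equiv1$, $M=2$, $L=1$ and $\Lambda=3$.*

***Hardness for individual weights.*** *Fix $\rho\in(0,1/16]$. For every sufficiently large $n$ there is a loss satisfying (S$_\beta$) for which*
$$\sup_P\mathbb E|V(P_n,\rho)-V(P,\rho)|\ge cn^{-1/d_*},\qquad \inf_{\hat V}\sup_P\mathbb E|\hat V-V(P,\rho)|\ge\frac{c\,n^{-1/d_*}}{\log^2n}.$$
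*Here $P$ ranges over the distributions satisfying (M$_\alpha$), and $\hat V$ over all estimators, which may know the loss.*

***Impossibility for arbitrary classes.*** *There are a distribution $P$, a 1-Lipschitz loss and a two-element class $\mathcal H$ such that, for every odd $n$, $V_{\mathcal H}(P_n,\frac12)-V_{\mathcal H}(P,\frac12)>\frac12$ with probability $\frac12$.*

The proof is in Appendix A.2. The second part shows that a statement such as Theorem 1 of Xu, Ye and Ruan needs a structural assumption on $\mathcal H$. We supply one in Theorem 2.

## 4 Model and Theory

### 4.1 Transportation-constrained risk minimization

Let $j$ be the number of entries of $(2,d_1,d_2)$ that equal $d_*$, and put $\varepsilon_n=n^{-1/d_*}(\log n)^{j-1}$.

**Theorem 1.** *Assume (S$_\beta$) and (M$_\alpha$). Let $\delta\in(0,1)$ and $n\ge M^2\log(4/\delta)$. With probability at least $1-\delta$,*
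$$\sup_{\rho\ge0}\big|V(P_n,\rho)-V(P,\rho)\big|\le CLM\Big(\varepsilon_n+\sqrt{\frac{\log(n/\delta)}{n}}\Big).$$

The proof is in Appendix A.3. By Proposition 1, the exponent is optimal for every $d,\beta,\alpha$. When $d_*>2$ and $d_1\ne d_2$, the worst-case error of the empirical objective is determined up to a constant factor. For $d\ge5$ the rates compare as follows.

| | Arbitrary $P$ | Bounded density |
|---|---|---|
| Xu, Ye and Ruan (2022) | $n^{-1/(d+2)}$ | $n^{-1/(d+2)}$ |
| $\beta=1$ (the standard Wasserstein rate) | $n^{-1/d}$ | $n^{-1/d}$ |
| $\beta=2$ | $n^{-1/(d-1)}$ | $n^{-4/(3d-1)}$ |
| $\beta=3$ | $n^{-1/(d-1)}$ | $n^{-3/(2d-1)}$ |
| $\beta>d+1$ | $n^{-1/(d-1)}$ | $n^{-2/d}$ |

The last row covers the logistic loss of a bilinear score. The benefit of smoothness continues up to order $d+1$, whereas for smooth transport costs it stops at order two.

The intuition for $d_1$ is as follows. Over a distance $a$, the loss can have a bump of height $a^\beta$. A move of length $a$ keeps this gain only if its sideways displacement is at most of order $a^{(\beta+1)/2}$. The resulting tube has volume $a^{\beta d_1}$, and the sample misses the gain once this volume falls below $1/n$.

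A union bound turns Theorem 1 into an excess risk bound. Suppose every member of a finite class $\mathcal F$ satisfies its assumptions, and $n\ge M^2\log(4|\mathcal F|/\delta)$. With probability at least $1-\delta$, the empirical minimizer has excess constrained risk at most $CLM(\varepsilon_n+\sqrt{\log(n|\mathcal F|/\delta)/n})$. This holds even if $\rho$ is chosen from the data.

For weighting functions, regularity of the weights can replace smoothness of the loss.

**(R)** For each $w\in\mathcal H$ there is a set $\Sigma_w\subset[0,1]^d$ that can be covered by $\Lambda h^{1-d}$ balls of radius $h$ for every $h\in(0,1]$. The function $q=(w-r)/M$ satisfies $|q(x,y)-q(x',y)|\le\Lambda|x-x'|$ whenever the segment $[x,x']$ avoids $\Sigma_w$.

This permits Lipschitz weighting networks together with deterministic exposure whose decision boundary consists of finitely many Lipschitz hypersurfaces.

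**Theorem 2.** *Assume (S$_1$) and (M$_\alpha$). Let $\mathcal H$ be a nonempty class of measurable functions $w:\mathcal Z\to[0,M]$ with $P(w)=1$, containing the segment from $r$ to each of its members. Put $s=d_2$ if (R) holds, and $s=d$ otherwise. With probability at least $1-\delta$,*
$$\sup_{\rho\ge0}\big|V_{\mathcal H}(P_n,\rho)-V_{\mathcal H}(P,\rho)\big|\le CLM\Big(\omega_s(n)+\sqrt{\frac{\log(2\mathcal N_\infty(\frac1n,\mathcal H)/\delta)}{n}}\Big).$$

The proof is in Appendix A.4. Under (R) and a bounded density, the leading term is $n^{-2/d}$ for $d\ge5$.

### 4.2 Transportation-regularized risk minimization

In practice the constraint is replaced by a penalty:
$$U(Q,\lambda)=\inf\{Q(w\ell)+\lambda\,d_W(Q_w,Q_f):\ 0\le w\le M,\ Q(w)=1\}.$$
This value equals the deployment risk minus the error of a Lipschitz quantile regression of the loss.

**Claim 1.** *If $\ell$ is $L$-Lipschitz and $r_Q:=r/Q(r)\le M$, then*
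$$U(Q,\lambda)=Q_f(\ell)-\min_{\|g\|_L\le\lambda}Q\big(r_Q(\ell-g)_++(M-r_Q)(g-\ell)_+\big),$$
$$V(Q,\rho)=\max_{0\le\lambda\le L}\{U(Q,\lambda)-\lambda\rho\}.$$

The proof is in Appendix A.1. We prove Theorem 1 by establishing its bound for $\sup_{\lambda\ge0}|U(P_n,\lambda)-U(P,\lambda)|$. The regularized objective therefore has the same guarantee.

## 5 Conclusion and Discussion

We have determined the consistency exponent of transportation-constrained risk minimization with individual weights, for every order of Hölder smoothness. Some gaps remain. The logarithms at ties and at $d_*=2$ may not be optimal, and the minimax lower bound loses $\log^2n$. We do not prove that Theorem 2 is sharp, and we have not optimized the dependence on $M$ or $d$. The guarantees concern the exact objective and do not include the optimization error of adversarial training.

## A Appendix on Background and Main Theoretical Results

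By scaling we take $L=1$. For the upper bounds we subtract a constant from $\ell$, so that $|\ell|\le C$.

### A.1 Background on partial transport and proof for Claim 1

Let $r':\mathcal Z\to[0,M]$ be measurable. A measure $\pi$ on $\mathcal Z^2$ is *admissible* if its marginals satisfy $\pi_1\le r'Q$ and $\pi_2\le(M-r')Q$. Define the *gain* of a move and the optimal gain by
$$\Psi_\lambda(z,z')=\ell(z)-\ell(z')-\lambda|z-z'|,\qquad G_\lambda(Q,r')=\max_{\pi\text{ admissible}}\int\Psi_\lambda\,d\pi .$$

By Kantorovich–Rubinstein duality, $G_\lambda$ is the maximum of $\inf_{\|g\|_L\le\lambda}Q((q_+-q_-)(\ell-g))$ over $0\le q_+\le r'$ and $0\le q_-\le M-r'$. Constant functions $g$ force the two masses to agree. The pairs $(q_+,q_-)$ form a weak-$*$ compact convex set, so the maximum is attained, and Sion's minimax theorem gives
$$G_\lambda(Q,r')=\min_{\|g\|_L\le\lambda}Q\big(r'(\ell-g)_++(M-r')(g-\ell)_+\big).\tag{A.1}$$
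Truncating $g$ to $[\min\ell,\max\ell]$ does not increase the integrand. Hence the minimum is attained by Arzelà–Ascoli, and we may restrict to integrands in $[0,CM]$. The two formulas for $G_\lambda$ give
$$|G_\lambda(Q,r')-G_{\lambda'}(Q,r'')|\le CM|\lambda-\lambda'|+CQ(|r'-r''|).\tag{A.2}$$

Let $\pi$ and $g$ be optimal, and put $u=\ell-g$. Then
$$G_\lambda\le\int(u(z)-u(z'))\,d\pi\le\int(u_+(z)+u_-(z'))\,d\pi\le G_\lambda .$$
Consequently, $\pi$-almost everywhere,
$$g(z)-g(z')=\lambda|z-z'|,\qquad u(z)\ge0\ge u(z').\tag{A.3}$$

*Proof of Claim 1.* Take $r'=r_Q$. Given a weight $w$, an optimal coupling of $(r_Q-w)_+Q$ and $(w-r_Q)_+Q$ is admissible and has cost $d_W(Q_w,Q_f)$. Conversely, an admissible $\pi$ defines a weight through $wQ=Q_f-\pi_1+\pi_2$, and $d_W(Q_w,Q_f)\le\int|z-z'|\,d\pi$. Therefore
$$U(Q,\lambda)=Q_f(\ell)-G_\lambda(Q,r_Q),\tag{A.4}$$
which with (A.1) is the first identity.

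The function $V(Q,\cdot)$ is convex and nonincreasing, and $V(Q,\rho)\ge V(Q,0)-\rho$. It therefore has a subgradient in $[-1,0]$ at every $\rho\ge0$. Since $U(Q,\lambda)=\inf_{\rho\ge0}\{V(Q,\rho)+\lambda\rho\}$, the second identity follows. ∎

### A.2 Proof for Proposition 1

For the second part, let $P$ be uniform on two points $z_0,z_1$ at distance one, with $\ell(z_i)=i$. Take $\mathcal H=\{1,\,2\cdot\mathbf 1_{\{z_0\}}\}$. Then $V_{\mathcal H}(P,\frac12)=0$. If $P_n(\{z_1\})>\frac12$, the point mass at $z_0$ is infeasible and the empirical value is $P_n(\{z_1\})$. For odd $n$ this has probability $\frac12$.

For the first part, all labels are zero, $\lambda=\frac12$, and $G(Q)=G_{1/2}(Q,1)$.

**The loss.** Let $0<a\le1/32$ and $0<b\le1$. Put $h=ab$ and $\theta=a^{(\beta-1)/2}$. These parameters will be chosen so that $h\to0$.

Fix a smooth even function $\chi$ supported in $[-3,3]$, with $\chi=1$ on $[-2,2]$ and $\int_0^3\chi=-4$. The *sites* are the multiples $o$ of $8a$ in $(0,\frac14]$. Set
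$$\ell(x,y)=\frac{x_1}2+\phi(x_1),\qquad \phi(0)=0,\qquad\phi'(\sigma)=c_0\theta^2\sum_o\chi\Big(\frac{\sigma-o}a\Big).$$
For a small constant $c_0\le1/100$, the loss is increasing in $x_1$ and satisfies (S$_\beta$) with $L=1$.

Within distance $2a$ of a site, $\phi$ is affine with slope $c_0\theta^2$. It drops by $8c_0a^\beta$ from one site to the next. On $[\frac12,1]$ it is constant, and lies $4c_0a^\beta$ below its value at the last site.

**The distributions.** Choose an even number, of order $(\theta h)^{1-d}$, of cubes $I\subset[0,1]^{d-1}$ with side $\theta h$ and mutual distances at least $\theta h$. Each site $o$ and cube $I$ define a *cell*, made of a left block $(o+[-2h,-h])\times I$ and a right block $(o+[h,2h])\times I$. A block has volume $v=h^d\theta^{d-1}$, and the number of cells is $K\asymp b/v$.

Put $m=c_1b^\alpha/K$. Give each left block mass $m$ and the right block of cell $i$ mass $\tau_im$, spread uniformly, where $\tau_i\in[\frac12,\frac32]$. Pair the cells at each site, and require $\tau_i+\tau_{i'}=2$ within each pair. Spread the remaining mass uniformly on the *reservoir* $\{x_1\ge\frac12\}$. Call the result $P_\tau$. The mean $P_\tau(\ell)$ does not depend on $\tau$.

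The cells give a set $A$ mass at most
$$Cc_1\min\{b^{\alpha-1}\mathrm{vol}(A),\,b^\alpha\}\le Cc_1\mathrm{vol}(A)^\alpha.$$
The reservoir has density at most 2. For small $c_1$, condition (M$_\alpha$) thus holds with $\Lambda=3$, and the reservoir has mass at least $\frac12$.

**The population value.** Only moves within one cell can have positive gain:

- Moves that increase $x_1$ increase the loss.
- Moves to an earlier site, including from the reservoir, have gain at most $\phi(x_1)-\phi(x_1')<0$.
- Moves between different cells at one site have gain at most $4c_0\theta^2h-\frac h2(\sqrt{16+\theta^2}-4)<0$.
- On the reservoir the loss is $\frac12$-Lipschitz.

Put $t=c_0\theta^2h$. The optimal gain in cell $i$ is $tmF(\tau_i)$, where
$$F(\tau)=\min_\zeta\Big\{\tau\int_1^2|\sigma-\zeta|\,d\sigma+\int_{-2}^{-1}|\sigma-\zeta|\,d\sigma\Big\}.$$
The upper bound follows from (A.1) with $g=x_1/2+\text{const}$. It is attained by moving the mass to the right of the median onto the mass to its left, parallel to the first axis.

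These moves have total transport cost at most $4h$. Parallel moves in the reservoir have zero gain and can add any cost in $[0,\frac1{16}]$. Once $4h\le\rho$, some optimal plan therefore has cost exactly $\rho$. By (A.4) and Claim 1,
$$V(P_\tau,\rho)=P_\tau(\ell)-tm\sum_iF(\tau_i)-\rho/2.\tag{A.5}$$

We have $m\asymp a^{\beta d_1}b^{d-1+\alpha}$ and $tKm\asymp a^\beta b^{1+\alpha}$. If $d_*=d_1$, take $b=1$ and $a=(c_2/n)^{1/(\beta d_1)}$. Otherwise, if $d_*=d_2$, take $a=1/32$ and $b=(c_2/n)^{1/(d-1+\alpha)}$. For small $c_2$, both choices give
$$nm\le\tfrac1{16},\qquad tKm\asymp n^{-1/d_*},\qquad cn^{c}\le K\le Cn.$$

**The empirical objective.** Take $\tau\equiv1$, and note that $F(1)=3$. An observation contributes at most $4t/n$ to $G(P_n)$, and only if its cell contains another observation. Hence
$$\mathbb EG(P_n)\le4t(2Km)(2nm)\le tKm.$$
Since $V(P_n,\rho)\ge P_n(\ell)-G(P_n)-\rho/2$, equation (A.5) shows that the bias is at least $2tKm$.

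**Arbitrary estimators.** Let $\tilde F(\tau)=F(\tau)+F(2-\tau)$. Taking $\zeta=\pm1$ in the definition of $F$ gives $\tilde F(1\pm\sigma)\le\tilde F(1)-2\sigma$ for $0\le\sigma\le\frac12$.

Let $J=\lceil\log n\rceil$, and suppose a polynomial of degree at most $J$ approximates $\tilde F$ within $\eta\le1$ on $[\frac12,\frac32]$. Bernstein's inequality for polynomials bounds its second derivative by $CJ^2$ on $[\frac34,\frac54]$. The second difference at 1 then gives $4\sigma\le4\eta+CJ^2\sigma^2$ for $\sigma\le\frac14$. Choosing $\sigma=c/J^2$ yields $\eta\ge c/J^2$.

By the Hahn–Banach and Riesz theorems, there are two probability measures on $[\frac12,\frac32]$ with the same first $J$ moments whose means of $\tilde F$ differ by at least $c/J^2$. Define two priors by drawing one parameter per pair of cells, independently, from these measures.

The joint density of the sample is a polynomial in each parameter, of degree at most the number of observations in that pair. The two mixture densities therefore agree unless some pair contains more than $J$ observations. Their total variation distance is at most $K(4nm)^{J+1}\le Cn4^{-J}\to0$.

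By (A.5), the prior means of $V(P_\tau,\rho)$ differ by at least $ctKm/J^2$. The prior standard deviations are $O(tm\sqrt K)=o(tKm/J^2)$. An estimator that, for every $\tau$, is within a quarter of the gap with probability $\frac34$ would distinguish the mixtures, by Chebyshev's inequality. This is impossible for large $n$, which proves the minimax bound.

It remains to treat $d_1,d_2<2$. Take $\ell=x_1/2$ and the densities $1+\sigma(2x_1-1)$ with $\sigma\in\{0,n^{-1/2}\}$. Parallel moves give $V(P,\rho)=P(\ell)-\rho/2$. The two values differ by $n^{-1/2}/12$, and the $\chi^2$-divergence is $1/(3n)$. Le Cam's two-point bound gives $cn^{-1/2}$ for every estimator. ∎

### A.3 Proof for Theorem 1

**Tubes and pieces.** Let $R$ be a sufficiently large constant. An *$(h,\theta)$-tube* is a cylinder $\{|x_1|\le Rh,\ |x_\perp|\le R\theta h\}$ in some orthonormal coordinates with arbitrary origin. Its direction $e$ is the first coordinate vector. Its *ends* $S$ and $S'$ are its intersections with $\{x_1\ge h/6\}$ and $\{x_1\le-h/6\}$.

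A *piece* of a plan is its restriction to a Borel set. Write the marginals of a piece as $\mu=q_+P$ and $\nu=q_-P$. Its *sample version* $(\mu_n,\nu_n)$ is obtained from $(q_+P_n,q_-P_n)$ by scaling the heavier measure down to the mass of the lighter.

Put $\kappa=\min\{\frac12,\frac4{2d-1}\}$ and $\Omega(m)=m\min\{1,(nm)^{-\kappa}\}$. Then $m\,\omega_{(d-1)/2}(nm)\le C\Omega(m)$. Since $\Omega$ is concave and increasing,
$$\sum_{i=1}^K\Omega(m_i)\le m\min\{1,(nm/K)^{-\kappa}\}\quad\text{whenever }\sum_im_i\le m.\tag{A.6}$$
For $s\ge d/2$, we have $\kappa s>1$ if $s>2$, and $\kappa=\frac12$ if $s\le2$.

**Step 1: splitting the bias.** Fix $\lambda\in(0,1]$, and write $G=G_\lambda(P,r)$ and $G_n=G_\lambda(P_n,r)$. Inserting the population minimizer in (A.1) gives $\mathbb EG_n\le G$. We claim that
$$G-\mathbb EG_n\le CM\varepsilon_n.\tag{A.7}$$

Take an optimal population plan, discard the diagonal, and split the rest into countably many pieces. Let
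$$\mathcal J(\mu,\nu)=\int\ell\,d(\mu-\nu)-\lambda d_W(\mu,\nu).$$
Optimal couplings of the sample versions add up, almost surely, to an admissible plan for $P_n$. Each population piece has gain at most $\mathcal J(\mu_i,\nu_i)$. Hence
$$G-\mathbb EG_n\le\sum_i\mathbb E\big|\mathcal J(\mu_i,\nu_i)-\mathcal J(\mu_{i,n},\nu_{i,n})\big|.\tag{A.8}$$
With the classes $\mathcal G$ of Lemma B.1, $\mathcal J(\mu,\nu)=\inf_{g\in\mathcal G}\int(\ell-\lambda g)\,d(\mu-\nu)$. We may subtract a constant from the integrand and apply Lemma B.2 with $H=M$.

If $\beta=1$, use a single piece and Lemma B.1(a). This gives $CM\omega_d(n)\le CM\varepsilon_n$.

Let $\beta>1$. The moves that change the label form two pieces. By Lemma B.1(b), they contribute at most $CM\omega_{d/2}(n)\le CM\varepsilon_n$.

On each sheet, extend the minimizer in (A.1) to a $\lambda$-Lipschitz function on $\mathbb R^d$. By (A.3), Lemma B.4 splits the remaining moves into pieces indexed by dyadic numbers $a,b\le1$. For given $(a,b)$, put
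$$h=ab,\qquad\theta=a^{(\beta-1)/2},\qquad v=h^d\theta^{d-1}=a^{\beta d_1}b^d.$$
There are at most $Cb/v$ such pieces. By Lemmas B.1(c), B.2 and B.4(iii), a piece of mass $Mm_i$ contributes at most $CM\theta^2h\,\Omega(m_i)$ to (A.8).

Their tubes have total volume at most $Cb$, so (M$_\alpha$) gives $\sum_im_i\le Cb^\alpha$. By (A.6), their total contribution is at most
$$CM\,XY\min\{1,(nX^{d_1}Y^{d_2})^{-\kappa}\},\qquad X=a^\beta,\quad Y=b^{1+\alpha}.\tag{A.9}$$

**Step 2: summing over scales.** Both $X$ and $Y$ range over geometric sequences in $(0,1]$. If $\kappa s>1$, splitting the sum at $X=N^{-1/s}$ gives
$$\sum_XX\min\{1,(NX^s)^{-\kappa}\}\le C\min\{1,N^{-1/s}\}.\tag{A.10}$$

Suppose $d_1\ge d_2$ and $d_1>2$. Summing (A.9) over $X$ leaves
$$CM\sum_YY\min\{1,(nY^{d_2})^{-1/d_1}\}.$$
This is at most $CMn^{-1/d_1}$ if $d_2<d_1$, and at most $CMn^{-1/d_1}\log n$ if $d_2=d_1$. The case $d_2>\max\{d_1,2\}$ is symmetric.

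If $d_1,d_2\le2$, then $\kappa=\frac12$. The terms with $\min\{X,Y\}<1/n$ sum to $O(M/n)$. The others sum to at most
$$CMn^{-1/2}\sum_{X\ge1/n}X^{1-d_1/2}\sum_{Y\ge1/n}Y^{1-d_2/2}\le CM\varepsilon_n.$$
This proves (A.7).

**Step 3: concentration.** By (A.1), changing one observation changes $G_n$ by at most $CM/n$. Apply McDiarmid's inequality at $\lambda=\frac1n,\frac2n,\dots,1$, and then use (A.2). With probability at least $1-\delta/4$,
$$\sup_{\lambda\ge0}|G_\lambda(P_n,r)-G_\lambda(P,r)|\le CM\big(\varepsilon_n+\sqrt{\log(n/\delta)/n}\big).$$
Here we used that $G_\lambda=0$ for $\lambda\ge1$.

By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$|P_n(r)-1|\le M\sqrt{\log(4/\delta)/(8n)}\le\tfrac12.$$
On this event $r_{P_n}\le M$ and $P_n(|r_{P_n}-r|)=|P_n(r)-1|$. With probability at least $1-\delta/4$, we also have $|(P_n-P)(r\ell)|\le CM\sqrt{\log(8/\delta)/n}$.

Equations (A.2) and (A.4) now give the stated bound for $\sup_\lambda|U(P_n,\lambda)-U(P,\lambda)|$. Claim 1 transfers it to $V$. ∎

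### A.4 Proof for Theorem 2

For a signed measure $\sigma$, let $\|\sigma\|_*=\sup\{\int g\,d\sigma:\|g\|_L\le1,\ g(0)=0\}$. This seminorm is at most $C$ times the total variation norm. Fix $w\in\mathcal H$ and put $q=(w-r)/M$. We first show that
$$0\le\mathbb E\|qP_n\|_*-\|qP\|_*\le C\omega_s(n).\tag{A.11}$$
The left inequality is Jensen's. For $s=d$, the right inequality follows from (B.1) below and Lemma B.1(a).

**The bias under (R).** Take an optimal coupling of the positive and negative parts of $qP$. The label-changing moves form two pieces.

Group the other moves by the dyadic $h$ with $\sqrt d\,h/2<|x-x'|\le\sqrt d\,h$, and by the dyadic cube $I$ of side $h$, in the relevant sheet, that contains the starting point. Split each group by direction and by a separating hyperplane, as at the end of the proof of Lemma B.4. This gives $O(1)$ pieces per cube, each between the ends of an $(h,1)$-tube. Let $I(i)$ be the cube of piece $i$, and put $q_i=q_{i,+}-q_{i,-}$.

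Let $h_I$ be the side of $I$. Let $I^*$ be the part of the sheet inside a concentric cube of side $Ch_I$ that contains these tubes, and put $m_I=P(I^*)$. Put $H_I=1$ if $I^*$ meets $\Sigma_w$, and $H_I=Ch_I$ otherwise. If a nonzero piece has $I(i)\subset I$, then $q$ takes both signs on $I^*$. Condition (R) then gives $|q|\le H_I$ on $I^*$.

The measure $q_iP_n-(\mu_{i,n}-\nu_{i,n})$ has one sign and total mass $\xi_i=P_n(q_i)$. Move it to the center of $I(i)$, and telescope along the centers of the dyadic ancestors. This shows that the sum of these measures over the same-label pieces has seminorm at most
$$C\sum_ih_{I(i)}|\xi_i|+C\sum_Ih_I\Big|\sum_{I(i)\subset I}\xi_i\Big|.$$
Any sum of functions $q_i$ with $I(i)\subset I$ has mean zero and is bounded in absolute value by $H_I\mathbf 1_{I^*}$. Its empirical mean therefore has expected absolute value at most $H_I\min\{m_I,\sqrt{m_I/n}\}\le H_I\Omega(m_I)$. The two label-changing pieces leave expected mass $O(n^{-1/2})$.

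Apply Lemmas B.1 and B.2 to each $d_W(\mu_{i,n},\nu_{i,n})$, and use $\sum_id_W(\mu_i,\nu_i)\le\|qP\|_*$. We obtain
$$\mathbb E\|qP_n\|_*-\|qP\|_*\le C\omega_{d/2}(n)+C\sum_Ih_IH_I\Omega(m_I).$$

At side $h$ there are $O(h^{-d})$ sets $I^*$, with bounded overlap. Only $O(h^{1-d})$ of them meet $\Sigma_w$, and by (M$_\alpha$) their masses sum to $O(h^\alpha)$. By (A.6), this scale contributes at most
$$Ch^2\min\{1,(nh^d)^{-\kappa}\}+Ch^{1+\alpha}\min\{1,(nh^{d-1+\alpha})^{-\kappa}\}.$$
Summing as in Step 2 of Appendix A.3 gives $C\omega_{d/2}(n)+C\omega_{d_2}(n)\le C\omega_{d_2}(n)$. This proves (A.11).

**Uniformity.** On a $1/n$-cover of $\mathcal H$, apply McDiarmid's inequality to $\|qP_n\|_*$ and Hoeffding's inequality to $P_n(w)$ and $P_n(w\ell)$. All these quantities are Lipschitz in $w$ for the sup norm. Normalizing $wP_n$ changes it by $|P_n(w)-1|$ in total variation.

Let $\eta$ be the right-hand side of the theorem. Since $r\in\mathcal H$, with probability at least $1-\delta$ all three quantities
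$$|P_n(w)-1|,\qquad|P_{n,w}(\ell)-P_w(\ell)|,\qquad|d_W(P_{n,w},P_{n,f})-d_W(P_w,P_f)|$$
are at most $\eta$ for every $w\in\mathcal H$. We may assume $\eta\le\frac12$, as the theorem is otherwise trivial. Then $V_{\mathcal H}(P_n,\rho+\eta)\le V_{\mathcal H}(P,\rho)+\eta$, and the same holds with $P$ and $P_n$ exchanged.

For $Q\in\{P,P_n\}$, every mixture of $Q_w$ and $Q_f$ comes from a member of $\mathcal H$. Suppose $D=d_W(Q_w,Q_f)\in(\rho,\rho+\eta]$. The mixture with coefficient $\rho/D$ on $Q_w$ is at distance $\rho$ from $Q_f$ and at most $\eta$ from $Q_w$. Hence $V_{\mathcal H}(Q,\rho)\le V_{\mathcal H}(Q,\rho+\eta)+\eta$. The two values in the theorem thus differ by at most $2\eta$. ∎

## B Lemmas and Proofs

We use two entropy bounds on a fixed cube or ball in $\mathbb R^p$. A uniformly bounded, uniformly Lipschitz class has $\log\mathcal N_\infty(\epsilon)\le C\epsilon^{-p}$ (Kolmogorov and Tikhomirov, 1961). If its members are also concave, the bound is $C\epsilon^{-p/2}$ (Bronshtein, 1976). The second bound also applies to bounded infima, or suprema, of functions with uniformly bounded gradients and Hessians. These become concave, or convex, after adding a fixed quadratic.

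**Lemma B.1 (Potentials).** *In each case below there is a class $\mathcal G$ of functions on $S\cup S'$ such that $d_W(\mu,\nu)=\sup_{g\in\mathcal G}\int g\,d(\mu-\nu)$ for all measures $\mu$ on $S$ and $\nu$ on $S'$ of equal mass. Moreover, $|g-g_0|\le Ct$ for $g\in\mathcal G$, and $\log\mathcal N_\infty(\epsilon t,\mathcal G)\le C\epsilon^{-s}$ for $0<\epsilon\le1$.*

- *(a) $S=S'=\mathcal Z$, with $g_0=0$, $t=1$, $s=d$.*
- *(b) $S,S'$ are the two sheets, with $g_0=0$, $t=1$, $s=d/2$.*
- *(c) $S,S'$ are the ends of an $(h,\theta)$-tube, with $g_0=x_1$, $t=\theta^2h$, $s=(d-1)/2$.*

*Proof.* For (a), take the 1-Lipschitz functions vanishing at the origin.

For (b), start with such a function $g$. Replace it on $S$ by $g_1(z)=\inf_{z'\in S'}\{g(z')+|z-z'|\}$, and on $S'$ by $\sup_{z\in S}\{g_1(z)-|z-z'|\}$. This raises it on $S$, lowers it on $S'$, and keeps $g(z)-g(z')\le|z-z'|$ on $S\times S'$. The cost $\sqrt{1+|x-x'|^2}$ has bounded gradient and Hessian, so Bronshtein's bound applies.

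For (c), let $E$ be the cross-section of the tube at $x_1=0$. Given a 1-Lipschitz $g$ on $\mathbb R^d$, put $\psi(\xi)=\inf_{x'\in S'}\{g(x')+|\xi-x'|\}$ for $\xi\in E$. Subtract a constant from $g$ so that $\psi(0)=0$. Define
$$g_\psi(x)=\inf_{\xi\in E}\{\psi(\xi)+|x-\xi|\}\ \text{ on }S,\qquad g_\psi(x')=\sup_{\xi\in E}\{\psi(\xi)-|x'-\xi|\}\ \text{ on }S'.$$
Then $g_\psi\ge g$ on $S$ and $g_\psi\le g$ on $S'$. Every segment from $S$ to $S'$ crosses $E$, so $g_\psi(x)-g_\psi(x')\le|x-x'|$. The functions $g_\psi$ therefore represent $d_W$.

For $x\in S\cup S'$, the function $\xi\mapsto|x-\xi|$ on $E$ equals $|x_1|+O(\theta^2h)$. Its gradient is $O(\theta)$ and its Hessian is $O(1/h)$. Hence $|g_\psi-x_1|\le Ct$, and Bronshtein's bound applies to $\psi(\theta h\,\cdot)/t$. The map $\psi\mapsto g_\psi$ does not increase sup-norm distances, which gives the entropy bound. ∎

**Lemma B.2 (Sampling a piece).** *Let a piece have densities $q_\pm\le H$ and mass at most $Hm$. Let $\Phi$ be a class with $|\phi|\le Ct$ and $\log\mathcal N_\infty(\epsilon t,\Phi)\le C\epsilon^{-s}$ on $\{q_++q_->0\}$. Then*
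$$\mathbb E\sup_{\phi\in\Phi}\Big|\int\phi\,d(\mu_n-\nu_n-\mu+\nu)\Big|\le CHtm\,\omega_s(nm).$$

*Proof.* Put $q=q_+-q_-$. Symmetrize, and chain conditionally on the sample along sup-norm covers of $\Phi$, stopping at radius $\epsilon t$. A link at radius $\eta t$ has $L_2(P_n)$ norm at most $C\eta t\sqrt{P_n(q^2)}$. The remainder is at most $C\epsilon tP_n(|q|)$. The maximal inequality for finite classes and Jensen's inequality give
$$\mathbb E\sup_\phi|(P_n-P)(q\phi)|\le Ct\inf_{0<\epsilon\le1}\Big\{\epsilon P(|q|)+\sqrt{\frac{P(q^2)}n}\int_\epsilon^1\eta^{-s/2}d\eta\Big\}.\tag{B.1}$$
Since $P(|q|)\le2Hm$ and $P(q^2)\le2H^2m$, this is at most $CHtm\,\omega_s(nm)$.

Finally, $\mu_n-\nu_n$ differs from $qP_n$ by total variation $|P_n(q)|$. Its mean is at most $2H\min\{m,\sqrt{m/n}\}\le2Hm\,\omega_s(nm)$. ∎

In the next two lemmas, $\beta>1$ and $\ell:\mathbb R^d\to\mathbb R$ has the smoothness in (S$_\beta$) with $L=1$. The function $g$ is $\lambda$-Lipschitz on $\mathbb R^d$, where $0<\lambda\le1$, and $u=\ell-g$. The constants do not depend on $\lambda$ or $g$.

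If $p$ is the degree-$k$ Taylor polynomial of $\ell$ at $x_0$, then
$$|\ell(x)-p(x)|\le C|x-x_0|^\beta,\qquad|\nabla\ell(x)-\nabla p(x)|\le C|x-x_0|^{\beta-1}.\tag{B.2}$$
All derivatives of $p$ of positive order are bounded by $C$ within a bounded distance of $x_0$.

**Lemma B.3 (Thin level sets).** *Let $W$ be a cube of side at most $C$. For $0<\eta\le1$ and $T>0$,*
$$\int_{W\cap\{|u|\le T\}}(|\nabla\ell|-\lambda-\eta)_+\,dx\le CT\eta^{-1/(\beta-1)}.$$

*Proof.* Cover $W$ by $O(\sigma^{-d})$ cubes $I$ of side $\sigma=c\eta^{1/(\beta-1)}$. On each cube, (B.2) provides a polynomial $p$ with $|\nabla\ell-\nabla p|\le\eta/2$.

Define $\mathbf v=\nabla p/|\nabla p|$ where $|\nabla p|>\lambda+\eta/2$, and $\mathbf v=0$ elsewhere. Almost everywhere on $I$,
$$\mathbf v\cdot\nabla u\ge(|\nabla p|-\lambda-\eta/2)_+\ge(|\nabla\ell|-\lambda-\eta)_+.$$
Let $\bar u$ be $u$ truncated to $[-2T,2T]$. The integral over $I\cap\{|u|\le T\}$ is then at most $\int_I\mathbf v\cdot\nabla\bar u$.

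Consider a line parallel to the $i$-th axis. Cut it at the roots of the polynomials
$$|\nabla p|^2-(\lambda+\eta/2)^2\qquad\text{and}\qquad 2|\nabla p|^2\partial_i^2p-\partial_ip\,\partial_i|\nabla p|^2,$$
ignoring either one if it vanishes identically on the line. This gives $O(1)$ intervals, on each of which $\mathbf v_i$ is monotone and bounded by 1 in absolute value. Integration by parts on each interval gives $|\int\mathbf v_i\,\partial_i\bar u\,dx_i|\le CT$.

Hence $\int_I\mathbf v\cdot\nabla\bar u\le CT\sigma^{d-1}$. Summing over the cubes proves the lemma. ∎

**Lemma B.4 (Counting tubes).** *Let $\Gamma$ be the set of pairs $x\ne x'$ in $[0,1]^d$ with $g(x)-g(x')=\lambda|x-x'|$ and $u(x)\ge0\ge u(x')$. Then $\Gamma$ has a Borel partition into sets $\Gamma_{a,b,i}$, where $a,b\in\{1,\frac12,\frac14,\dots\}$ and $1\le i\le K_{a,b}$. With $h=ab$, $\theta=a^{(\beta-1)/2}$ and $v=h^d\theta^{d-1}$, it satisfies:*

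- *(i) $K_{a,b}\le Cb/v$;*
- *(ii) $\Gamma_{a,b,i}\subset S\times S'$, where $S,S'$ are the ends of an $(h,\theta)$-tube with some direction $e$;*
- *(iii) the oscillation of $\ell(x)-\lambda\,e\cdot x$ on that tube is at most $C\theta^2h$.*

*Proof.* **Assigning the scales.** For a pair in $\Gamma$, put $l=|x-x'|$, $e=(x-x')/l$ and $x_\sigma=x'+\sigma le$. Decompose
$$\nabla\ell(x_\sigma)=(\lambda+A(\sigma))e+B(\sigma),\qquad B(\sigma)\perp e.$$
Since $|\nabla\ell|\le1$, we have $|B|^2\le2(|\nabla\ell|-e\cdot\nabla\ell)$. Therefore
$$F(\sigma):=A(\sigma)+\tfrac12|B(\sigma)|^2\le|\nabla\ell(x_\sigma)|-\lambda.\tag{B.3}$$
Set $\gamma=\int_0^1F_+$, which lies in $[0,1]$.

The function $g$ has slope $\lambda$ along the segment, so $\frac d{d\sigma}u(x_\sigma)=lA(\sigma)$ on $[0,1]$. Thus $\int_0^1A\ge0$, while $\int_0^1A_+\le\gamma$. Together with the signs of $u$ at the endpoints, this gives
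$$\int_0^1|A|\le2\gamma,\qquad\int_0^1|B|^2\le2\gamma,\qquad\max_{0\le\sigma\le1}|u(x_\sigma)|\le\gamma l.\tag{B.4}$$

Let $h$ be the dyadic number with $\sqrt d\,h/2<l\le\sqrt d\,h$. Let $a$ be the smallest dyadic number in $[h,1]$ with $\gamma\le a^{\beta-1}$, and put $b=h/a$. We call $(a,b)$ the *type* of the pair. Then
$$\gamma\le\theta^2,\qquad h^{\beta-1}=b^{\beta-1}\theta^2,\qquad\gamma>2^{1-\beta}\theta^2\ \text{ if }b<1.\tag{B.5}$$

**Flatness.** Let $p$ be the Taylor polynomial at $x'$, and define $\tilde A,\tilde B$ from $p$ as $A,B$ were defined from $\ell$. These are polynomials of bounded degree. By (B.2), (B.4) and (B.5), their $L_1[0,1]$ norms are $O(\theta^2)$ and $O(\theta)$.

Equivalence of norms on polynomials gives $|\tilde A|\le C\theta^2$ and $|\tilde B|\le C\theta$ on any fixed bounded interval. In particular, $F\le C\theta^2$ on $[0,1]$. For $|\sigma|\le C$ and $\xi\perp e$ with $|\xi|\le C\theta h$,
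$$p(x_\sigma+\xi)=p(x')+\lambda\sigma l+l\int_0^\sigma\tilde A+\tilde B(\sigma)\cdot\xi+O(|\xi|^2).$$
With (B.2), this proves (iii) for every $(h,\theta)$-tube that has this axis and is centered within $Ch$ of $x'$.

**Cores.** Put $\eta=2^{1-\beta}\theta^2/8$. Fix a constant $\zeta\in(0,\frac14]$ so small that $2\zeta\sup_{[0,1]}F_+\le4\eta$ for every pair. The *core* of a pair is
$$\{x_\sigma+\xi:\ \zeta\le\sigma\le1-\zeta,\ \xi\perp e,\ |\xi|\le\theta l\}.$$
Cores have volume comparable to $v$ and lie in a fixed cube $W$.

For $z=x_\sigma+\xi$ in the core, $|x-z|\le(1-\sigma)l+C\theta^2h$ and $|z-x'|\le\sigma l+C\theta^2h$. Also,
$$g(x)-\lambda|x-z|\le g(z)\le g(x')+\lambda|z-x'|.$$
Hence $|g(z)-g(x_\sigma)|\le C\lambda\theta^2h$, and so
$$g(x)-g(z)\ge\lambda(|x-z|-C\theta^2h),\qquad g(z)-g(x')\ge\lambda(|z-x'|-C\theta^2h).\tag{B.6}$$
Flatness and (B.4) also give $|u|\le C\theta^2h$ on the core.

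**There are few disjoint cores.** We claim that a family of disjoint cores of type $(a,b)$ has at most $Cb/v$ members. If $b$ exceeds a small constant $b_0$, this follows by comparing volumes.

Suppose $b\le b_0$. By (B.3), (B.5) and the choice of $\zeta$,
$$\int_\zeta^{1-\zeta}(|\nabla\ell(x_\sigma)|-\lambda)_+\,d\sigma\ge4\eta.$$
Average $\nabla\ell$ over the cross-section of the core at $\sigma$. The linear term of $\nabla p$ cancels by symmetry. The average therefore differs from $\nabla\ell(x_\sigma)$ by at most
$$C(h^{\beta-1}+\theta^2h^2)\le C\theta^2(b^{\beta-1}+b^2)\le\eta,$$
provided $b_0$ is small enough.

By Jensen's inequality, the average of $(|\nabla\ell|-\lambda-\eta)_+$ over this cross-section is at least $(|\nabla\ell(x_\sigma)|-\lambda)_+-2\eta$. Its integral over the core is thus at least $c\theta^2v$. Lemma B.3 with $T=C\theta^2h$ bounds the sum of these integrals by $C\theta^2h/a=C\theta^2b$. The claim follows.

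**Intersecting cores are aligned.** Suppose the cores of two pairs $(x,x')$ and $(\bar x,\bar x')$ of the same type meet at $z$. By (B.6) and the Lipschitz bound on $g$, after dividing by $\lambda$,
$$|x-z|+|z-\bar x'|-|x-\bar x'|\le C\theta^2h.$$
For nonzero vectors $\mathbf s,\mathbf t$,
$$(|\mathbf s|+|\mathbf t|)^2-|\mathbf s+\mathbf t|^2=|\mathbf s||\mathbf t|\,\Big|\frac{\mathbf s}{|\mathbf s|}-\frac{\mathbf t}{|\mathbf t|}\Big|^2.$$
Both $x-z$ and $z-\bar x'$ have length comparable to $h$, so their directions differ by $O(\theta)$. These directions are within $O(\theta)$ of $e$ and $\bar e$, respectively. Hence $|e-\bar e|\le C\theta$. The segment $[\bar x',\bar x]$ therefore lies within $C\theta h$ of the axis of the first pair and within $Ch$ of $x'$.

**The partition.** Divide the unit sphere into $O(1)$ Borel sets of diameter at most $\frac12$. For each type and direction class, choose a maximal family of pairs with disjoint cores. It has at most $Cb/v$ members. Assign every pair of that type and class to the first member whose core meets its own.

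If $(\bar x,\bar x')$ is assigned to $(x,x')$, then $e\cdot\bar e\ge\frac78$, so $e\cdot(\bar x-\bar x')\ge h/2$. One of the hyperplanes $\{z:e\cdot(z-x')=ih/6\}$, with $i$ an integer and $|i|\le C$, therefore separates $\bar x$ from $\bar x'$ with margin $h/6$ on each side. Split the group according to the first such hyperplane, and center the tube where that hyperplane meets the axis.

The resulting sets are Borel, because $\gamma$ is continuous in the pair and the cores are compact sets that vary continuously within a type. They satisfy (i)–(iii) for a large enough constant $R$. ∎
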